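# How Much Faster Can an Organization Adjust? A Sharp Limit for Nonconvex Pairwise Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decision makers who minimize a sum of smooth, possibly nonconvex, pair costs. Coupling bounds are symmetric, decisions have unrestricted dimension, and latencies form a fixed metric with maximum D. We compare the worst-case times needed to reach an ε-stationary point, as ε → 0. No black-box algorithm, even a randomized one with unlimited bandwidth, beats the classical asynchronous gradient algorithm by more than a factor of order log D/√(log log D). A gradient algorithm with corrected forecasts attains this factor on a ring. We also determine the optimal time up to absolute constants whenever one decision maker is the most heavily coupled at every latency scale, as in stars and homogeneous organizations. For all other organizations we determine it within a factor O(√(log log D)).

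## 1. Introduction

Our subject is the speed at which an organization can reach a stationary point of an additive cost when messages take time to travel. Theorem 3.1 of [Source] shows that an asynchronous gradient algorithm converges if each step-size is small compared with the reciprocal of a sum of couplings multiplied by delays. For pair costs with couplings κ_ij and latencies d_ij, its condition becomes

$$\gamma_i\sum_j\kappa_{ij}(4+8d_{ij})<2. \tag{1.1}$$

The remarks after that theorem leave open how far the condition is from being necessary, and what the convergence rate is.

Condition (1.1) suggests that the time scale of the organization is

$$S=\max_i\sum_j\kappa_{ij}d_{ij}. \tag{1.2}$$

We ask how much of S is due to the particular algorithm, and how much is unavoidable. Earlier work approaches this question from two sides.

(1) Convergence conditions which use the individual couplings have retained the form of a sum; see [Ubl and Hale, 2022]. Related guarantees with link-dependent delays are given by [Even, Hendrikx and Massoulié, 2021].

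(2) Lower bounds for distributed nonconvex optimization divide a chain of the type in [Carmon et al., 2020] between distant groups of nodes [Sun and Hong, 2019; Lu and De Sa, 2021; Tyurin and Richtárik, 2024]. Their communication terms involve a single length scale, such as the diameter. In our model this method yields the largest contribution to (1.2) from one octave of latencies.

Neither the sum nor the largest contribution is the right answer. On a ring with κ_ij = 1/d_ij², they are of order log D and 1, while the optimal time scale is of order √(log log D). To our knowledge, both the upper and the lower bound are new.

Several ingredients are borrowed. Forecasting stale variables linearly is familiar from pipelined training [Kosson et al., 2020]. Correcting a gradient by an earlier error is in the spirit of [Popov, 1980]; see [Fujimoto, Abe and Ariu, 2026] for prediction under delays. Section 3 uses an almost-orthogonality argument of Littlewood–Paley type. Chains of gated variables, hidden random directions, and the treatment of distant queries come from [Woodworth and Srebro, 2016; Carmon et al., 2020]. The main new element is a cost in which many latency scales obstruct the algorithm together.

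## 2. General Properties of the Adjustment Time

There are M decision makers, and the i-th chooses a vector x_i in a Euclidean space. An *organization* consists of couplings κ_ij = κ_ji ≥ 0 (i ≠ j), not all zero, and an integer-valued metric d_ij with maximum D. The cost is

$$J(x)=\sum_iJ^i(x),\qquad J^i(x)=\sum_{j\ne i}J^{ij}(x_i,x_j). \tag{2.1}$$

**Assumption.** Each J^{ij} is κ_ij-smooth, meaning that its gradient is κ_ij-Lipschitz. Moreover, J(0) − inf J ≤ Δ.

An *algorithm* operates in periods n = 0, 1, …. In each period, decision maker i may:

- evaluate his own terms J^{ij}, with any derivatives that exist, at adaptively chosen points;
- send arbitrary messages, which reach j in period n + d_ij;
- announce a decision x_i(n).

The number of evaluations per period may have any finite bound independent of the dimension. The decision makers know the organization, Δ and ε, and they may share randomness.

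Let T* be the least T for which some algorithm achieves min_{n≤T} |∇J(x(n))| ≤ ε with probability at least 2/3, for every cost satisfying the Assumption, in every dimension. The letters c and C denote positive absolute constants.

A pair has *scale* ℓ if 2^ℓ ≤ d_ij < 2^{ℓ+1}. The scales are 0, …, m−1, where m = 1 + ⌊log₂D⌋. Define

$$L^i_\ell=\sum_{j:\ (i,j)\text{ has scale }\ell}\kappa_{ij},\qquad t^i_\ell=2^\ell L^i_\ell,\qquad \bar t_\ell=\max_i t^i_\ell .$$

A *band* is a nonempty set I of consecutive scales. For a nonnegative profile t, write ‖t‖_I = (Σ_{ℓ∈I} t_ℓ²)^{1/2}. A family 𝓘 of disjoint bands is *full* if

$$\sum_{I\in\mathcal I}4^{1-|I|}\ge1. \tag{2.2}$$

One band of length one is full by itself, whereas long bands must be very numerous. The quantity which replaces S is

$$H(t)=\max_{\mathcal I\text{ full}}\ \min_{I\in\mathcal I}\|t\|_I. \tag{2.3}$$

It is monotone and positively homogeneous in t.

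**Theorem 2.1.** For every organization,

$$c\,\max_iH(t^i)\,\frac{\Delta}{\varepsilon^2}-2D\ \le\ T^*\ \le\ C\,H(\bar t)\,\frac{\Delta}{\varepsilon^2}+D .$$

The upper bound is proved in Section 3 and the lower bound in Section 4. We first record some properties of H.

**Lemma 2.2.** Let t ≠ 0 and H = H(t).

(a) ‖t‖_∞ ≤ H ≤ ‖t‖_∞ (1 + log₄m)^{1/2}. If every t_ℓ equals 1, then H ≥ c√(log m).

(b) The scales can be partitioned into consecutive bands I_1, …, I_G such that ‖t‖²_{I_g} ≤ 2H² for all g, and Σ_{g<G} 4^{1−|I_g|} < 1.

(c) If m ≥ 2, then Σ_ℓ t_ℓ ≤ CHm/√(log m).

*Proof.* (a) A single scale forms a full family, which gives the first inequality. A full family has at most m bands, so one of them has length at most 1 + log₄m. This gives the second. If q4^{q−1} ≤ m, there is a full family of bands of length q, and the last claim follows.

(b) Scan the scales upwards, closing a band as soon as its norm exceeds H. Since t_ℓ ≤ H, each band has squared norm at most 2H². The closed bands cannot form a full family, by (2.3).

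(c) Put q = 1 + ½log₄m. By (b), fewer than √m of the bands I_g, g < G, have length at most q. Hence G ≤ 1 + √m + m/q ≤ Cm/log m. Now use Σt_ℓ ≤ (m·2GH²)^{1/2}. ∎

There are thus two cases in Theorem 2.1.

**A. Organizations with a most heavily coupled member.** If t^i ≥ c t̄ for some i, the leading terms agree up to constants. This covers every star, and every organization whose symmetries act transitively on its members.

**B. General organizations.** By Lemma 2.2(a), the leading terms differ by a factor of at most C(1 + log m)^{1/2}.

## 3. A Distributed Gradient Algorithm with Corrected Forecasts

In this section t = t̄ and H = H(t̄). Let J_ℓ be the sum of all terms J^{ij} of scale ℓ. For any vector w,

$$\sum_{(i,j)\text{ of scale }\ell}\kappa_{ij}(|w_i|^2+|w_j|^2)\le\Lambda_\ell|w|^2,\qquad \Lambda_\ell=2^{1-\ell}t_\ell .$$

By the Cauchy–Schwarz inequality, J_ℓ is Λ_ℓ-smooth. Consequently J is 4H-smooth.

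Put a_ℓ = 2^{ℓ+2}, and x(n) = 0 for n ≤ 0. The algorithm is

$$\tilde x^\ell(n)=2x(n-a_\ell)-x(n-2a_\ell), \tag{3.1}$$

$$r_\ell(n)=\nabla J_\ell(x(n))-\nabla J_\ell(\tilde x^\ell(n)), \tag{3.2}$$

$$x(n+1)=x(n)-\gamma\sum_\ell\big[\nabla J_\ell(\tilde x^\ell(n))+r_\ell(n-a_\ell)\big]. \tag{3.3}$$

Each gradient is evaluated at a forecast, and is then corrected by the error of an earlier forecast.

The contribution of J^{ij} to (3.3) involves only x_i and x_j up to period n − a_ℓ. Since a_ℓ > 2d_ij, decision maker i can compute it and deliver it in time. The first messages are prepared during D preliminary periods.

**Theorem 3.1.** If 0 < γ ≤ 1/(400H), then Σ_{n≥0} |∇J(x(n))|² ≤ 5Δ/γ.

Taking γ = 1/(400H) gives the upper bound in Theorem 2.1. We use the following standard descent argument.

**Lemma 3.2.** Let J be Λ-smooth, and suppose that

$$s(n):=x(n+1)-x(n)=-\gamma\big(\nabla J(x(n))-e(n)\big).$$

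Suppose that ‖e‖ ≤ E‖s‖ in ℓ²{0, …, T−1}, for every T. If γ(E + Λ/2) ≤ ½, then Σ_n |∇J(x(n))|² ≤ 5Δ/γ.

*Proof.* Summing the smoothness inequality gives

$$-\Delta\le J(x(T))-J(0)\le-(1/\gamma-E-\Lambda/2)\|s\|^2.$$

Hence ‖s‖² ≤ 2γΔ. Also ‖∇J(x(·))‖ ≤ (1/γ + E)‖s‖ ≤ 3‖s‖/(2γ). ∎

*Proof of Theorem 3.1.* Here

$$e(n)=\sum_\ell\big[r_\ell(n)-r_\ell(n-a_\ell)\big],$$

and it suffices to prove ‖e‖ ≤ 180H‖s‖.

Fix T, hold x constant after period T, and define s, r_ℓ and e from this stopped trajectory. They have finite support and are unchanged for n < T. We bound their norms on all of ℤ. Hats denote Fourier transforms, normalized to preserve norms, and μ = |1 − e^{iω}|. Scales with t_ℓ = 0 have r_ℓ = 0 and are omitted from sums.

The sequence x − x̃^ℓ is obtained from s by a Fourier multiplier of modulus

$$|1-e^{ia_\ell\omega}|^2/\mu\le a_\ell\min\{a_\ell\mu,\ 4/(a_\ell\mu)\}.$$

The squares of these minima sum over ℓ to at most 32/3. Since Λ_ℓa_ℓ = 8t_ℓ, we obtain

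$$\sum_\ell\|r_\ell\|^2/t_\ell^2\le700\|s\|^2. \tag{3.4}$$

Next, |r_ℓ(n+1) − r_ℓ(n)| ≤ Λ_ℓ(|s(n)| + 2|s(n−a_ℓ)| + |s(n−2a_ℓ)|). Therefore

$$\|\mu\hat r_\ell\|\le8\cdot2^{-\ell}H\|s\|. \tag{3.5}$$

Let I_g = {α_g, …, β_g} be the bands of Lemma 2.2(b). Partition the frequencies into

$$\Omega_g=\{2^{-\beta_g}<\mu\le2^{1-\alpha_g}\}\quad(g<G),\qquad \Omega_G=\{\mu\le2^{1-\alpha_G}\}.$$

On Ω_g, split ê into a *far* part, from the scales in I_{g+2} ∪ … ∪ I_G, and a *near* part, from the other scales.

For the near scales on Ω_g,

$$\sum t_\ell^2|1-e^{ia_\ell\omega}|^2\le H^2\sum_{\ell<\alpha_g}4^{\ell+3-\alpha_g}+16H^2\le38H^2.$$

Apply Cauchy–Schwarz at each frequency, integrate, and use (3.4). The near part has total norm at most (38·700)^{1/2}H‖s‖ < 164H‖s‖.

The far part is present only for g ≤ G−2. By (3.5), its norm on Ω_g is at most

$$2\sum_{\ell>\beta_{g+1}}2^{\beta_g}\cdot8\cdot2^{-\ell}H\|s\|\le16\cdot2^{-|I_{g+1}|}H\|s\|.$$

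By Lemma 2.2(b), the squares of these bounds sum to at most 64H²‖s‖². Thus ‖e‖ ≤ 172H‖s‖. ∎

## 4. A Cost on Which Every Algorithm Is Slow

Fix a decision maker i, called the *owner*. In this section t = t^i, H = H(t) > 0, L_ℓ = L^i_ℓ and L = Σ_ℓ L_ℓ. The cost will depend only on x_i.

The construction has three kinds of hidden variables, which reveal one another in a cycle. Completed *stages* reveal *markers* to the owner. Markers reveal *keys* to distant decision makers. Keys reveal further stages to the owner.

All scales of a band push on the same key, so their forces add, while their markers are orthogonal. This produces the factor ‖t‖_I. A fourth variable, the *clock*, tells the distant terms which key to push on. Smoothness limits how quickly they can switch between keys, and this produces condition (2.2).

### Choice of parameters

Take a full family attaining (2.3). Shrink each band to a minimal sub-band of norm at least H. The resulting family {I_g} is still full, and H² ≤ ‖t‖²_{I_g} ≤ 2H². Choose weights

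$$0<p_g\le4^{1-|I_g|},\qquad\sum_gp_g=1.$$

Let h be an integer power of two in (H/(8L), H/(4L)]. Discard the scales with 2^ℓt_ℓ < 2hH. Since t_ℓ² = L_ℓ2^ℓt_ℓ, their squares sum to at most 2hHL ≤ H²/2. From now on, ℓ ranges over the remaining scales of the bands, and g denotes the band of ℓ.

Let θ_ℓ be t_ℓ divided by the norm of the remaining part of its band. Then Σ_{ℓ∈I_g} θ_ℓ² = 1 and t_ℓ/(2H) ≤ θ_ℓ ≤ 2t_ℓ/H. Put

$$B_\ell=2^\ell/h,\quad W_g=\min_{\ell\in I_g}B_\ell,\quad B=\max_\ell B_\ell,\quad \pi_\ell=p_g\theta_\ell^2,\quad\delta_\ell=\sqrt{\pi_\ell}\,B_\ell .$$

We have θ_ℓB_ℓ ≥ 1. Thus B_ℓ is a positive integer, and W_g divides it. Moreover,

$$\sum_\ell\pi_\ell=1,\qquad\sqrt{p_g}\le\delta_\ell\le W_g,\qquad\theta_\ell/B_\ell\le L_\ell/L. \tag{4.1}$$

Here δ_ℓ ≤ W_g follows from √p_g ≤ 2^{1−|I_g|}.

### The functions

Fix smooth functions σ, φ and b with the following properties:

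- σ is nondecreasing, equals 0 on (−∞, 1], and equals 1 on [2, ∞).
- φ is odd, 0 ≤ φ′ ≤ 1, φ′ = 1 on [−3, 3], and φ′ = 0 outside (−4, 4). Put φ₊ = φ + 4 ≥ 0.
- 0 ≤ b ≤ 1, b = 1 on [−5, 5], and b = 0 outside (−6, 6).

Also put χ(r) = ∫₀^r min(u, 1) du.

Let N ≥ B be an integer. Stage k belongs to the *epoch* e_ℓ(k) = ⌈k/B_ℓ⌉ of scale ℓ, and to the *window* w_g(k) = ⌈k/W_g⌉ of band g. The vector X has the following real coordinates X_a. Each has an associated interval K_a.

| Variable | Indices | Gate | Interval |
|---|---|---|---|
| stage y_k | 1 ≤ k ≤ N | Y_k = σ(y_k) | [−2, 2] |
| marker z_{ℓ,e} | 1 ≤ e ≤ e_ℓ(N) | Z_{ℓ,e} = σ(z_{ℓ,e}/δ_ℓ) | [−2δ_ℓ, 2δ_ℓ] |
| key v_{g,w} | 1 ≤ w ≤ w_g(N) | V_{g,w} = σ(v_{g,w}/√p_g) | [−2√p_g, 2√p_g] |
| clock ξ | | | [0, N] |

A variable is *set* if the argument of its gate is at least 2. By convention Y_0 = Z_{ℓ,0} = 1 and Y_{N+1} = 0. Define

$$\Gamma_k=\sigma(2y_k)+Y_{k+1}+b(\xi-k)\sum_gp_gV_{g,w_g(k)} .$$

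With an absolute constant A ≥ 1 chosen below, the owner's function is

$$\begin{aligned}F_*={}&-\sum_{k=1}^N\Gamma_k\,\varphi_+(y_k)-A\sum_{k=1}^N\sum_\ell\pi_\ell Y_k\,\varphi_+(z_{\ell,e_\ell(k)}/\delta_\ell)\\&+A\sum_{k=0}^N(1-2Y_k)\,\varphi_+(\xi-k)+A\sum_a\chi(\operatorname{dist}(X_a,K_a)).\end{aligned} \tag{4.2}$$

We call these four sums the stage sum, the marker sum, the clock sum and the walls. The function for scale ℓ is

$$F_\ell=-\sqrt{p_g}\,\theta_\ell^2\,\delta_\ell\sum_wb(\xi/W_g-w)\,Z_{\ell,e_\ell(wW_g)-1}\;\varphi(v_{g,w}/\delta_\ell). \tag{4.3}$$

Let F = F_* + Σ_ℓ F_ℓ. In each sum containing b, at most 13 of the factors b are nonzero near any given point.

**Lemma 4.1.** If A is a sufficiently large absolute constant, then |∇F(X)| > ¼ whenever y_N < 2.

*Proof.* In this proof C does not depend on A. Suppose that y_N < 2 and |∇F(X)| ≤ ¼.

*The set stages form an initial segment.* If y_k < 2, every contribution to ∂F/∂y_k is nonpositive. For y_k ≥ −3 we have φ′(y_k) = 1, and for y_k < −3 the wall contributes at most −1. Hence

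$$-\partial F/\partial y_k\ge\min\{1,\Gamma_k\},\qquad\text{so }\Gamma_k\le\tfrac14. \tag{4.4}$$

This forces y_k < 1 and, if k < N, y_{k+1} < 2. Let k* be the first unset stage. Then Y_k = 1 for k < k*, and Y_k = 0 for k ≥ k*.

*The keys are confined.* The terms other than the wall contribute at most C√p_g to |∂F/∂v_{g,w}|. For large A, the key must therefore lie within distance 1 of its interval. In that range the wall force is at least the distance. Consequently

$$|v_{g,w}|\le C\sqrt{p_g}+|\partial F/\partial v_{g,w}|. \tag{4.5}$$

*The clock is near the first unset stage.* Use δ_ℓ|φ(v/δ_ℓ)| ≤ |v|, followed by (4.5) and Cauchy–Schwarz. This gives

$$\Big|\sum_\ell\frac{\partial F_\ell}{\partial\xi}\Big|\le C\sum_g\sqrt{p_g}\sum_{w:\,|\xi/W_g-w|\le6}|v_{g,w}|\le C.$$

The stage sum also contributes at most C to |∂F/∂ξ|.

Suppose that ξ > k* + 5. All contributions from the clock sum and the clock's wall are then nonnegative. One of them is at least A: a term of the clock sum if ξ ≤ N+1, and the wall otherwise. Similarly, if ξ < k* − 5, these contributions total at most −A. For large A both cases are impossible, so |ξ − k*| ≤ 5.

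*Most current markers are set.* Call ℓ *deficient* if e_ℓ(k*) ≥ 2 and z = z_{ℓ,e_ℓ(k*)−1} is unset. All B_ℓ stages of this marker's epoch are set. For −3δ_ℓ ≤ z < 2δ_ℓ and large A,

$$-\partial F/\partial z\ge A\pi_\ell B_\ell/\delta_\ell-C\sqrt{p_g}\,\theta_\ell^2\ge\sqrt{\pi_\ell}.$$

For z < −3δ_ℓ, the function F_ℓ contributes nothing, and the wall gives the same bound. Let μ_g be the sum of θ_ℓ² over the deficient scales of band g. We obtain

$$\sum_gp_g\mu_g\le\tfrac1{16}. \tag{4.6}$$

*Most current keys are set.* Put w = w_g(k*). Then |ξ/W_g − w| ≤ 1 + 4/W_g ≤ 5, so b(ξ/W_g − w) = 1. Also e_ℓ(wW_g) = e_ℓ(k*), since W_g divides B_ℓ.

If v = v_{g,w} is unset, every contribution to ∂F/∂v is nonpositive, and

$$-\partial F/\partial v\ge\sqrt{p_g}\,(1-\mu_g).$$

For v ≥ −3√p_g this follows from (4.3), because |v| ≤ 3δ_ℓ. For smaller v it follows from the wall. Summing over the bands whose current key is unset, and using (4.6),

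$$\sum p_g\le\sum p_g(1-\mu_g)^2+2\sum p_g\mu_g\le\tfrac3{16}.$$

Since b(ξ − k*) = 1, we get Γ_{k*} ≥ 13/16. This contradicts (4.4). ∎

The constant A is now fixed.

**Lemma 4.2.** F_* is C-smooth, F_ℓ is (CL_ℓ/L)-smooth, and F(0) − inf F ≤ CN.

*Proof.* The walls are A-smooth. The part of the stage sum without b consists of terms with bounded Hessians, each variable occurring in at most two. The part with b has at most 13 locally nonzero terms. In each, the factor Σ_g p_gσ(v_g/√p_g) has value, gradient and Hessian bounded by C, since Σp_g = 1.

In the clock sum, the Hessian with respect to y is diagonal and bounded. At most nine terms have nonzero derivatives involving ξ.

The second derivative of the marker sum in a direction (ẏ, ż) is bounded in absolute value by

$$C\sum_{k,\ell}\pi_\ell\big(\dot y_k^2+\dot z_{\ell,e_\ell(k)}^2/\delta_\ell^2\big)\le C\Big(|\dot y|^2+\sum_{\ell,e}\dot z_{\ell,e}^2/B_\ell\Big).$$

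This proves the first claim.

Each of the at most 13 locally nonzero summands in (4.3) is a product of bounded functions which vary on the lengths W_g, δ_ℓ and δ_ℓ. By (4.1),

$$\|\nabla^2F_\ell\|\le C\sqrt{p_g}\,\theta_\ell^2/\delta_\ell=C\theta_\ell/B_\ell\le CL_\ell/L.$$

Finally, the walls are nonnegative and vanish at 0. The rest of F_* is bounded by CN in absolute value, and |F_ℓ| ≤ Cπ_ℓB ≤ Cπ_ℓN. ∎

### The flow of information

Put ρ(k) = (k − B)h. For each decision maker j, assign the following *release times*:

$$y_k:\ \rho(k)+d_{ij},\qquad z_{\ell,e}:\ \rho((e-1)B_\ell+1)+d_{ij},\qquad v_{g,w}:\ \rho(wW_g)-d_{ij}.$$

A variable is *available* to j from its release time onwards. The clock is always available. By the triangle inequality, a variable available to j′ in period n − d_{jj′} is available to j in period n.

Call X_a *dormant* if |X_a| < ν, where ν = ½ min_g √p_g.

**Lemma 4.3.** Let n ≥ 0. Consider either j = i and the function F_*, or a decision maker j at scale ℓ from i and the function F_ℓ. On the open set where all variables unavailable to j in period n are dormant, the function is unchanged if those variables are replaced by zero.

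*Proof.* The gate and the wall of a dormant stage, marker or key vanish. So does σ(2y_k) for a dormant stage. It remains to check that the coefficient of φ or φ₊ vanishes whenever its argument is unavailable.

For the owner, if y_k is unavailable, then so are y_{k+1} (when k < N) and all the keys v_{g,w_g(k)}. Thus Γ_k = 0. If a marker is unavailable, so is every stage of its epoch.

Now let j be at scale ℓ, and let v_{g,w} be unavailable. Put e = e_ℓ(wW_g). Since ρ(wW_g) > 0, we have wW_g > B, and so e ≥ 2. Since wW_g ≤ eB_ℓ and hB_ℓ ≤ d_ij,

$$n<\rho(wW_g)-d_{ij}\le\rho((e-2)B_\ell+1)+d_{ij}.$$

Hence z_{ℓ,e−1} is unavailable, and its gate vanishes. ∎

### Proof of the lower bound in Theorem 2.1

*Hiding the variables.* Give each coordinate a its own block ℝ^q and an independent, uniformly distributed unit vector u_a in that block. Let U be the matrix with these orthonormal columns. Put Φ(x) = (1 − σ(|x|/R))x. Then |Φ| ≤ 2R, and the first two derivatives of Φ are bounded by C and C/R. Define

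$$f_*(x)=F_*(U^\top\Phi(x))+\frac{|x|^2}{2\sqrt R},\qquad f_\ell(x)=F_\ell(U^\top\Phi(x)),\qquad f=f_*+\sum_\ell f_\ell .$$

The gradients of F_* and F_ℓ are bounded. For R large enough, independently of q and U, Lemma 4.2 therefore holds for f_*, f_ℓ and f, with new absolute constants. For such R we may also ensure that

$$|\nabla f(x)|\ge\tfrac18\quad\text{whenever the coordinate }y_N\text{ of }U^\top\Phi(x)\text{ is dormant.} \tag{4.7}$$

Indeed, if |x| ≥ R, the quadratic term has gradient at least √R and dominates. If |x| < R, then U^⊤∇f(x) = ∇F(X) + X/√R, with X = U^⊤x. There is an R₁, independent of R, such that for |X_a| ≥ R₁ only the wall contributes to ∂F/∂X_a. That contribution has the sign of X_a. Thus

$$|\nabla f(x)|\ge|\nabla F(X)|-R_1(\dim X/R)^{1/2},$$

and Lemma 4.1 gives (4.7).

*Scaling.* Put β = cL and λ = 9ε/β. Let

$$J^{ij}=\frac{\kappa_{ij}}L\,\beta\lambda^2f_*(x_i/\lambda),\qquad J^{ji}=\frac{\kappa_{ij}}{L_\ell}\,\beta\lambda^2f_\ell(x_i/\lambda).$$

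The first formula applies to all j ≠ i, and the second to those j at a remaining scale ℓ. All other terms are zero.

For small c, each term is κ_ij-smooth, and J = βλ²f(x_i/λ). The initial gap is at most CNε²/L. It is at most Δ if N = ⌊c′LΔ/ε²⌋, with a small absolute constant c′. Since h ≤ Bh ≤ D,

$$\rho(N)=(N-B)h\ge(c'/8)\,H\Delta/\varepsilon^2-2D. \tag{4.8}$$

If N < B, the right side is negative and there is nothing to prove. We may therefore assume N ≥ B.

*An arbitrary algorithm.* Fix its random seed. Consider an auxiliary run in which each evaluation by j in period n is answered as if u_a = 0 for all variables unavailable to j in that period.

By induction, and the triangle inequality property of the release times, everything that j knows in period n of this run is a function of the directions available to him. Each point that he evaluates or announces is therefore independent of each unavailable u_a. By Chebyshev's inequality, the corresponding coordinate of U^⊤Φ(x_i/λ) fails to be dormant with probability at most 4R²/(qν²).

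Before time ρ(N), the number of these events is bounded independently of q. For q large, none occurs with probability at least ½. In that case, Lemma 4.3 shows inductively that the auxiliary run coincides with the true run.

The stage y_N is unavailable to the owner before ρ(N). By (4.7), every decision before that time then satisfies |∇J| ≥ βλ/8 > ε. Averaging over the seed gives a fixed U for which this happens with probability at least ½. Hence T* ≥ ρ(N), and (4.8) completes the proof. ∎

## 5. Consequences for Organizational Design

We now compare T* with the algorithm of [Source]. With latencies d_ij, and x(n) = 0 for n ≤ 0, that algorithm is

$$x_i(n+1)=x_i(n)-\gamma_i\sum_j\Big[\nabla_iJ^{ij}\big(x_i(n),x_j(n-d_{ij})\big)+\nabla_iJ^{ji}\big(x_j(n-d_{ij}),x_i(n-2d_{ij})\big)\Big].$$

Let T₀ be its worst-case time under the best choice of constant step-sizes. These need not satisfy (1.1).

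**Proposition 5.1.** For each organization and Δ, and all sufficiently small ε,

$$S\Delta/(16\varepsilon^2)\le T_0\le50S\Delta/\varepsilon^2+D.$$

*Proof.* In the notation of Lemma 3.2, ‖e_i‖ ≤ 2Σ_j κ_ij d_ij(‖s_i‖ + ‖s_j‖). The symmetric matrix (κ_ij d_ij) has norm at most S, so ‖e‖ ≤ 4S‖s‖. Also J is 2S-smooth. The choice γ_i = 1/(10S) gives the upper bound.

For the lower bound, let i attain (1.2), and put L = Σ_j κ_ij and γ = γ_i. We use a scalar x = x_i and a total cost ψ(x) which is (L/2)-smooth. Terms not specified below are zero.

If γS < 2, take J^{ij} = κ_ijψ/L. Let ψ′ equal −2ε up to the point Δ/(4ε), rise to zero with slope L/2, and then remain zero. The gap is Δ/2 + 4ε²/L ≤ Δ. Every step is shorter than 4ε/S, and the bound follows.

If γS ≥ 2, take J^{ji} = κ_ij x²/4 and J^{ij} = κ_ij(ψ(x)/L − x²/4). As long as ψ′ = −2ε at the iterates, the steps satisfy

$$s(n)=2\gamma\varepsilon+\frac\gamma2\sum_j\kappa_{ij}\big(x(n)-x(n-2d_{ij})\big).$$

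Define a trajectory by this recursion. By induction, s(n) ≥ 2^{⌊n/(2D)⌋}·4ε/S. Thus at most n₀ steps are shorter than η = 8πε/L, where n₀ depends only on the organization.

Put ψ′ = −2ε on (−∞, 0] and along these short steps. Along each other step, let ψ′ be −2ε times a cosine completing ⌊s(n)/η⌋ whole periods. Then ψ is (L/2)-smooth, and its gap is at most 2εη(n₀+1) ≤ Δ for small ε. Its derivative equals −2ε at every iterate, so the algorithm never succeeds. ∎

**Theorem 5.2.** Let D ≥ 4. Every organization with latencies at most D satisfies

$$\limsup_{\varepsilon\to0}\frac{T_0}{T^*}\le C\,\frac{\log D}{\sqrt{\log\log D}},$$

and some such organization satisfies

$$\liminf_{\varepsilon\to0}\frac{T_0}{T^*}\ge c\,\frac{\log D}{\sqrt{\log\log D}}.$$

*Proof.* If i attains (1.2), then S ≤ 2Σ_ℓ t^i_ℓ. Lemma 2.2(c) gives S ≤ C H(t^i) log D/√(log log D). With only one scale, this follows from Lemma 2.2(a). Now apply Theorem 2.1 and Proposition 5.1.

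For the second claim, take the largest m with 2^m − 1 ≤ D. Place 2^{m+1} − 1 decision makers on a ring, with the cyclic distance and κ_ij = 1/d_ij². Every t^i_ℓ lies in [½, 2]. Therefore S ≥ m/2, whereas H(t̄) ≤ 2(1 + log₄m)^{1/2}. The same two results give the claim. ∎

Three remarks are in order.

1. The products κ_ij d_ij alone do not determine the best attainable speed. Consider a star with q ≥ 2 branches, each having product 1. With latencies 2^j, the optimal time scale is of order √(log q). With latencies 2^{jr}, where r > log₄q is an integer, it is of order 1. Indeed, a full family with positive minimum has at most q bands, so one of them has length at most r and contains only one occupied scale. In both organizations S = q.

2. The cost of Section 4 involves only one decision vector. The lower bound therefore applies to a server and workers minimizing a sum in a common variable, provided that the server's own term is allowed as much curvature as the workers' terms together.

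3. The lower bound holds for any larger class of costs. Theorem 3.1, however, uses the pair structure (2.1) and the delivery of time-stamped values for every period. We do not claim it under the entrywise Hessian bounds of [Source] alone. Its constants have not been optimized, and the comparison with T₀ concerns orders of growth.

## 6. Conclusions

For nonconvex pairwise costs in unrestricted dimension, the sum of couplings times delays describes the speed of the classical asynchronous algorithm up to constants. The largest improvement available to any black-box algorithm is of exact order log D/√(log log D). When one decision maker is the most heavily coupled at every scale, the optimal speed is given by (2.3).

Without that condition, a factor of at most O(√(log log D)) remains between our bounds for an individual organization. Convex costs, fixed dimension and limited bandwidth are not settled by these arguments.

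## References

[Source] The paper under discussion, on asynchronous gradient algorithms for additive costs and the design of information flows in organizations. For the general theory see J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Automatic Control* 31, 1986.

Carmon, Y., J. C. Duchi, O. Hinder and A. Sidford (2020), "Lower bounds for finding stationary points I," *Mathematical Programming* 184.

Even, M., H. Hendrikx and L. Massoulié (2021), "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

Fujimoto, Y., K. Abe and K. Ariu (2026), "Linear convergence in games with delayed feedback via extra prediction," arXiv:2602.17486.

Kosson, A., et al. (2020), "Pipelined backpropagation at scale: training large models without batches," arXiv preprint.

Lu, Y. and C. De Sa (2021), "Optimal complexity in decentralized training," *ICML*.

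Popov, L. D. (1980), "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes* 28.

Sun, H. and M. Hong (2019), "Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms," arXiv:1804.02729.

Tyurin, A. and P. Richtárik (2024), "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218.

Ubl, M. and M. T. Hale (2022), "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307.

Woodworth, B. and N. Srebro (2016), "Tight complexity bounds for optimizing composite objectives," *NeurIPS*.
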